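# A SHORT PROOF OF THE SPEEDUP FROM LINKAGE LEARNING IN EVOLUTIONARY GRAPH OPTIMISATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Topological sorting is the special case of Feedback Arc Set in which the optimum is zero. A recent paper shows that linkage learning speeds up evolutionary search on this problem from weakly exponential to polynomial time. Randomised Local Search (RLS) needs expected time $e^{\Omega(n^{1/3})}$ on a double-star graph, whereas its linkage learning variant DSM-RLS orders any DAG with $n$ vertices and $m$ arcs in $O(n^2m)$ expected iterations. We give short, self-contained proofs of both bounds. For the lower bound, we replace the analysis of the search dynamics by two facts: every jump is as likely as its inverse, and permutations with one back arc greatly outnumber the optimal ones. This needs no drift analysis or concentration inequality, and it improves the bound to $\Omega(2^n/n^{5/2})$, for every symmetric mutation operator. For the upper bound, one identity replaces a case analysis of the linkage test, and one extremal arc identifies a move that makes progress.

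## 1 INTRODUCTION

Evolutionary algorithms (EAs) for graph ordering problems see the input graph only through objective values. For FEEDBACK ARC SET, the objective value of a vertex ordering is its number of backward arcs. Anonymous (2027), henceforth the *source paper*, asks how much an EA gains by inferring arcs from these values. Its main result is a separation on directed acyclic graphs (DAGs), consisting of two bounds:

- RLS with jump mutations has expected optimisation time $e^{\Omega(n^{1/3})}$ on the double-star graph (Theorem 3.2 there).
- DSM-RLS, which learns arcs and uses them during mutation, orders every DAG in expected $O(n^2m)$ iterations and $O(n^4m)$ evaluations (Theorem 4.3 there).

Most of the technical work goes into the first bound. Its proof follows the two centres of the double-star through the run. Five lemmas classify the accepted jumps, compute how the centres drift, show that blocks of $\Theta(n^{2/3})$ positions contain both kinds of leaves, and control the returns to safe permutations. They use Chernoff and Azuma–Hoeffding bounds and the fallback technique of Sudholt (2021).

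We show that the run need not be followed at all. On a set of permutations of equal fitness, RLS has symmetric transition probabilities. If it starts uniformly on the second-best fitness level, probability therefore cannot accumulate near the optima. The chance of finishing in any given generation is at most the ratio of the sizes of the best two levels, and for the double-star this ratio is at most the reciprocal of a central binomial coefficient. The resulting bound is fully exponential (Theorem 3.1).

We then prove the second bound (Theorem 4.3). Here we keep the plan of the source paper, in which some move always improves the fitness or exposes a new arc, and simplify its execution. The eight cases in the analysis of the linkage test become one identity. The three successive extremal choices that locate a useful move become one.

**Related Work.** The instance, the algorithm DSM-RLS and the separation are due to the source paper, whose linkage test adapts that of Munetomo & Goldberg (1999). We also reuse its observation that a random start has exactly one back arc with probability $\Omega(1/n^2)$. Our Lemmas 4.1 and 4.2 are variants of its lemmas with the same numbers and are proved here from the definitions.

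The principle behind our lower bound is not new. Sasaki (1991) showed that the Metropolis algorithm is slow from some initial state when near-optimal solutions exponentially outnumber optimal ones. Jerrum (1992) used a related bottleneck argument for cliques; see Chen et al. (2025) for an account of both. In the theory of EAs, Doerr (2020; 2021) replaced involved analyses of selection-free algorithms by uniformity or symmetry, followed by a union bound over time. Antipov & Doerr (2021) and Doerr & Kelley (2023) obtained precise escape times for plateaus of bit strings. Our contribution to the lower bound is to notice that the double-star admits such a counting argument, and to carry it out directly for RLS with its usual random start.

## 2 PRELIMINARIES

Let $G=(V,E)$ be a DAG with $n$ vertices and $m\ge 1$ arcs. We write a permutation of $V$ as a sequence $\pi=\langle\pi_1,\dots,\pi_n\rangle$, and $x<_\pi y$ means that $x$ precedes $y$. An arc $(x,y)$ is a *forward arc* if $x<_\pi y$ and a *back arc* otherwise. Its *length* is the distance between the positions of its ends. The fitness $f(\pi)$, to be minimised, counts the back arcs. The optima are the topological orderings, which have fitness $0$.

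The *jump* $(i,j)$ removes the vertex at position $i$ and reinserts it so that it occupies position $j$. It is undone by the jump $(j,i)$.

**Algorithm 1: RLS**
```
π ← uniformly random permutation of V
repeat
    σ ← π after a jump (i, j), drawn uniformly among pairs with i ≠ j
    if f(σ) ≤ f(π) then π ← σ
```

Let $\pi^{(t)}$ be the permutation held after $t$ generations. The *optimisation time* counts the fitness evaluations up to the first optimum. For RLS it is at least $T\coloneqq\inf\{t\ge0 : f(\pi^{(t)})=0\}$.

## 3 PLAIN RLS NEEDS EXPONENTIAL TIME ON THE DOUBLE-STAR

Let $n=2k+2$ with $k\ge1$. The *double-star* $D_n$ consists of two centres $\ell,r$ and two sets $L,R$ of $k$ leaves each. Its arcs are $(x,\ell)$ for $x\in L$, the arc $(\ell,r)$, and $(r,y)$ for $y\in R$.

**Theorem 3.1.** *On $D_n$, RLS has expected optimisation time at least*
$$\frac{1}{2n(n-1)}\binom{2k}{k}=\Omega\!\left(\frac{2^n}{n^{5/2}}\right).$$

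*Proof.* Let $F_0$ and $F_1$ be the sets of permutations of fitness $0$ and $1$. An optimum lists $L$, then $\ell$, then $r$, then $R$, so $|F_0|=(k!)^2$. A permutation that begins with $r$ and ends with $\ell$ has $(\ell,r)$ as its only back arc, so $|F_1|\ge(2k)!$. Put $M\coloneqq\binom{2k}{k}$ and let $A$ be the event $\pi^{(0)}\in F_1$. Then
$$\frac{|F_0|}{|F_1|}\le\frac1M \qquad\text{and}\qquad \Pr(A)=\frac{|F_1|}{n!}\ge\frac1{n(n-1)}. \tag{1}$$

Let $q(\pi,\sigma)$ be the probability that mutation turns $\pi$ into $\sigma$. The jumps $(i,j)$ and $(j,i)$ are equally likely and undo each other, so $q(\pi,\sigma)=q(\sigma,\pi)$. Let $p(\pi,\sigma)$ be the transition probability of RLS, including selection. Offspring of equal fitness are accepted, so $p(\pi,\sigma)=q(\pi,\sigma)$ for distinct $\pi,\sigma\in F_1$. Hence $p(\pi,\sigma)=p(\sigma,\pi)$ for all $\pi,\sigma\in F_1$.

Write $\mu_t(\sigma)\coloneqq\Pr(\pi^{(t)}=\sigma\mid A)$. We claim that
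$$\mu_t(\sigma)\le\frac1{|F_1|}\qquad\text{for all } \sigma\in F_1 \text{ and } t\ge0. \tag{2}$$
Equality holds for $t=0$. Given $A$, the run stays in $F_1$ until it enters $F_0$, which it never leaves. By induction,
$$\mu_{t+1}(\sigma)=\sum_{\pi\in F_1}\mu_t(\pi)\,p(\pi,\sigma)\le\frac1{|F_1|}\sum_{\pi\in F_1}p(\sigma,\pi)\le\frac1{|F_1|},$$
which proves (2). By (2), the symmetry of $q$, and (1), every $t\ge0$ satisfies
$$\Pr(T=t+1\mid A)=\sum_{\sigma\in F_0}\sum_{\pi\in F_1}\mu_t(\pi)\,q(\pi,\sigma)\le\frac1{|F_1|}\sum_{\sigma\in F_0}\sum_{\pi\in F_1}q(\sigma,\pi)\le\frac{|F_0|}{|F_1|}\le\frac1M .$$
As $A$ excludes $T=0$, we get $\Pr(T>t\mid A)\ge1-t/M$, and therefore
$$\mathrm E(T)\ge\Pr(A)\sum_{t=0}^{M-1}\Big(1-\frac tM\Big)\ge\frac{M}{2n(n-1)}.$$
Finally, $M=\Theta(2^n/\sqrt n)$ by Stirling's formula. □

The proof uses only the symmetry of $q$. The same bound thus holds for exchanges of two vertices, for reversals of a segment, and for a random number of successive jumps, provided these choices are made independently of the current permutation.

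## 4 RLS WITH LINKAGE LEARNING ORDERS EVERY DAG

We first restate the linkage test and the algorithm of the source paper in compact notation, and then analyse them.

### 4.1 LEARNING ARCS FROM OBJECTIVE VALUES

Let $u<_\pi v$ and write $\pi=\langle X,u,W,v,Y\rangle$, where the sequences $X,W,Y$ may be empty. The *Non-Monotonicity Check* evaluates
$$\pi_{\to}=\langle X,W,u,v,Y\rangle,\qquad \pi_{\leftarrow}=\langle X,u,v,W,Y\rangle,\qquad \pi_{\leftrightarrow}=\langle X,v,W,u,Y\rangle$$
and forms the differences
$$\begin{aligned}
\alpha&=f(\pi_\to)-f(\pi), &\qquad \alpha'&=f(\pi_\leftrightarrow)-f(\pi_\leftarrow),\\
\beta&=f(\pi_\leftarrow)-f(\pi), & \beta'&=f(\pi_\leftrightarrow)-f(\pi_\to).
\end{aligned}$$
It reports

- the pair $(u,v)$ if $\operatorname{sgn}\alpha<\operatorname{sgn}\alpha'$ or $\operatorname{sgn}\beta<\operatorname{sgn}\beta'$;
- the pair $(v,u)$ if $\operatorname{sgn}\alpha>\operatorname{sgn}\alpha'$ or $\operatorname{sgn}\beta>\operatorname{sgn}\beta'$.

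Here $\operatorname{sgn}$ takes values in $\{-1,0,1\}$. In the source paper's Table 1, the first rule is the disjunction of C2.1, C3, C5.1 and C6, and the second is that of C1, C2.2, C4 and C5.2. Let $D(\pi)$ be the set of pairs reported when all $u<_\pi v$ are checked. We identify a *dependency structure matrix* (DSM) with the set of pairs at which it has entry $1$.

### 4.2 THE DSM-BASED ALGORITHM

Given a permutation $\pi$ and a DSM $D$, a *DSM-path* from $w_1$ to $w_s$ is a sequence $w_1<_\pi\dots<_\pi w_s$ with $(w_h,w_{h+1})\in D$ for all $h<s$. We allow $s=1$.

For $i<j$, the *DSM-jump* $(i,j)$ first jumps $u=\pi_i$ to position $j$. It then visits $\pi_j,\pi_{j-1},\dots,\pi_{i+1}$ in this order. If the visited vertex has a DSM-path from $u$ in the original permutation $\pi$, a *repair jump* reinserts it immediately after $u$. A repair jump is kept exactly when it does not increase $f$. The case $i>j$ is the mirror image.

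**Algorithm 2: DSM-RLS**
```
π ← uniformly random permutation of V;  D ← D(π)
repeat
    D ← D ∪ D(π)                                    (learning step)
    σ ← π after a DSM-jump (i, j), drawn uniformly at random
    if f(σ) ≤ f(π) then π ← σ
```

Each pair $i\neq j$ is drawn with probability at least $1/n^2$. The initialisation and each iteration use $O(n^2)$ evaluations.

### 4.3 RUNTIME ANALYSIS

We need only two properties of the linkage test.

**Lemma 4.1.** *Let $\pi$ be a permutation of $V$.*

*(a) $D(\pi)\subseteq E$.*

*(b) If $(u,v)$ is a forward arc and no vertex strictly between $u$ and $v$ is adjacent to $v$ in $G$, then $(u,v)\in D(\pi)$.*

*Proof.* Let $a_{x,y}$ be $1$ if $(x,y)\in E$ and $0$ otherwise. For $u<_\pi v$ we have
$$\alpha'-\alpha=\beta'-\beta=f(\pi)+f(\pi_\leftrightarrow)-f(\pi_\to)-f(\pi_\leftarrow)=a_{u,v}-a_{v,u}. \tag{3}$$
Indeed, any vertex pair other than $\{u,v\}$ appears in a given order equally often in $\pi,\pi_\leftrightarrow$ as in $\pi_\to,\pi_\leftarrow$, so its contributions cancel. The pair $\{u,v\}$ contributes $a_{u,v}$ to $f(\pi_\leftrightarrow)$ and $a_{v,u}$ to each of the other three values.

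Since $\operatorname{sgn}$ is monotone, a report of $(u,v)$ requires (3) to be positive, and a report of $(v,u)$ requires it to be negative. This proves (a). In (b), moving $v$ across $W$ reverses no arc, so $\beta=0$. As $G$ is acyclic, (3) gives $\beta'=1$, and $(u,v)$ is reported. □

For $i<j$, we split the *window* $\langle\pi_i,\dots,\pi_j\rangle$ into two subsequences. The first, $S$, consists of the vertices with a DSM-path from $\pi_i$, and so begins with $\pi_i$. The second, $\bar S$, consists of the rest of the window.

**Lemma 4.2.** *Suppose that $D\subseteq E$ and that no arc leads from $S$ to $\bar S$. Then the DSM-jump $(i,j)$ replaces the window by $\langle\bar S,S\rangle$ and creates no new back arc.*

*Proof.* Let $u=\pi_i$. Consider the repair jump of $x\in S\setminus\{u\}$, and assume inductively that all earlier ones were kept. The later vertices of $S$ already stand after $u$, so $x$ moves to the right past only $u$ and vertices of $\bar S$. It has no arc to $\bar S$ by assumption, and none to $u$ because $G$ is acyclic. Hence this repair jump is kept as well, and it puts $x$ between $u$ and the later vertices of $S$. The final window is thus $\langle\bar S,S\rangle$. A new back arc would have to lead from $S$ to $\bar S$. □

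**Theorem 4.3.** *On every DAG with $n$ vertices and $m\ge1$ arcs, DSM-RLS finds a topological ordering within an expected number of at most $2n^2m$ iterations and $O(n^4m)$ fitness evaluations.*

*Proof.* Observe the state $(\pi,D)$ after each learning step. By Lemma 4.1(a), $D(\pi)\subseteq D\subseteq E$. The potential
$$\Phi\coloneqq f(\pi)+|E\setminus D|\in\{0,\dots,2m\}$$
never increases. It suffices to show that, whenever $f(\pi)>0$, some DSM-jump decreases $\Phi$ by the next observation. There are then at most $2m$ decreases to wait for, each taking at most $n^2$ iterations in expectation.

Call an arc $(x,y)$ *explained* if there is a DSM-path from $x$ to $y$. Back arcs are unexplained, so we can choose a shortest unexplained arc $e$. Let its ends be $u=\pi_i$ and $v=\pi_j$ with $i<j$, and split this window into $S$ and $\bar S$.

Every other arc within the window is shorter than $e$ and hence explained. Since DSM-paths can be concatenated,
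$$\text{no arc other than $e$ leads from $S$ to $\bar S$.} \tag{4}$$
Moreover $v\in\bar S$, because a DSM-path from $u$ to $v$ would explain $e$ if $e=(u,v)$, and would close a cycle if $e=(v,u)$.

*Case 1: $e=(v,u)$.* By (4) and Lemma 4.2, the DSM-jump $(i,j)$ creates no back arc and places $v$ before $u$. It therefore decreases $f$.

*Case 2: $e=(u,v)$.* This forward arc is unexplained, so $e\notin D$. By Lemma 4.1(b), $u$ and $v$ are not consecutive, that is, $i<j-1$. The window from $i$ to $j-1$ splits into $S$ and $\bar S\setminus\{v\}$. By (4) and Lemma 4.2, the DSM-jump $(i,j-1)$ is accepted and places $S$ immediately before $v$. The vertices between $u$ and $v$ are now those of $S\setminus\{u\}$. None of them has an arc to $v$, by (4). None has an arc from $v$, since that would be a back arc of $\pi$ shorter than $e$. By Lemma 4.1(b), the next learning step adds $e$ to $D$. □

## 5 CONCLUSIONS

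The double-star has $n-1$ arcs. By Theorems 3.1 and 4.3, DSM-RLS orders it with $O(n^5)$ expected evaluations, while RLS needs $\Omega(2^n/n^{5/2})$. This recovers the main result of the source paper with a larger gap. It also locates the obstruction in the sizes of the best two fitness levels, which no choice of symmetric mutation in RLS can overcome.

Like the original, our lower bound concerns the expectation: it exhibits long runs with probability $\Omega(1/n^2)$. We do not show that almost all runs are long, and we do not address graphs with cycles.

## REFERENCES

Anonymous. Provable speedups from linkage learning in evolutionary graph optimisation. Under double-blind review for ICLR, 2027.

Denis Antipov and Benjamin Doerr. Precise runtime analysis for plateau functions. *ACM Transactions on Evolutionary Learning and Optimization*, 1(4), 2021. arXiv:1806.01331.

Zongchen Chen, Dan Mikulincer, Daniel Reichman, and Alexander S. Wein. Time lower bounds for the Metropolis process and simulated annealing. In *APPROX/RANDOM 2025*, LIPIcs 353, article 47, 2025. arXiv:2312.13554.

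Benjamin Doerr. Probabilistic tools for the analysis of randomized optimization heuristics. In Benjamin Doerr and Frank Neumann (eds.), *Theory of Evolutionary Computation: Recent Developments in Discrete Optimization*, pp. 1–87. Springer, 2020.

Benjamin Doerr. Runtime analysis of evolutionary algorithms via symmetry arguments. *Information Processing Letters*, 166:106064, 2021. arXiv:2006.04663.

Benjamin Doerr and Andrew James Kelley. Fourier analysis meets runtime analysis: Precise runtimes on plateaus. arXiv:2302.08021, 2023.

Mark Jerrum. Large cliques elude the Metropolis process. *Random Structures & Algorithms*, 3(4):347–359, 1992.

Masaharu Munetomo and David E. Goldberg. Linkage identification by non-monotonicity detection for overlapping functions. *Evolutionary Computation*, 7(4):377–398, 1999.

Galen Sasaki. The effect of the density of states on the Metropolis algorithm. *Information Processing Letters*, 37(3):159–163, 1991.

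Dirk Sudholt. Analysing the robustness of evolutionary algorithms to noise: refined runtime bounds and an example where noise is beneficial. *Algorithmica*, 83(4):976–1011, 2021.
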